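# A sum rule for quantum channel reversal by several receivers of a qudit ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble of $n$ qudits, all in the same unknown state, is sent copy by copy through a channel with $N$ finite dimensional outputs. Each receiver then reverses the noise on their own share, at the best asymptotic rate valid near a given full rank state $\rho$. We ask whether the receivers can recover, between them, more copies than were sent. We prove that for $N\le d+1$ the rates add up to at most one, for every such channel and state. For $N\le d$, equality forces the channel to pass each qudit intact to one randomly chosen receiver. The number $d+1$ is sharp: $d+2$ receivers can exceed the bound near the maximally mixed state, and for qubits at every mixed state. We also determine the rate region for all $N$ at the maximally mixed state, and the optimal rate per receiver as $N\to\infty$ at every full rank state. The same method extends the Gill–Massar inequality, at full rank states, from measurements to the average Fisher information of $2d-1$ or more receivers. This number is sharp too.

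## 1. Introduction

Noise moves information out of a quantum system and into other systems. In general there are several of these, and the evolution of a qudit is described by an isometry
$$
V:\mathbb C^d\to\mathcal H:=\mathcal H_0\otimes\mathcal H_1\otimes\dots\otimes\mathcal H_N ,\qquad C_i(\tau):={\rm Tr}_{\neq i}(V\tau V^*). \tag{1}
$$
Receiver $i\ge1$ obtains the output of the channel $C_i$, while $\mathcal H_0$ is discarded. We call $V$ a *broadcast*. The simplest example is a channel $C$ together with the complementary channel $C^c$ to its environment.

Bowles, Guţă and Adesso [1] showed that a channel acting separately on the members of a large ensemble can be undone by giving up some of the copies. For invertible qudit channels and full rank states with simple spectrum, they computed the largest rate $\Gamma^\star(C,\rho)=m/n$ at which $C(\tau)^{\otimes n}$ can be turned into $\tau^{\otimes m}$, for unknown $\tau$ close to $\rho$. Optimal conversion rates have since been found for qubits of known purity [2] and for arbitrary orbits of compact Lie groups [3]. These results concern a single receiver.

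Here we let all the receivers in (1) reverse their noise at once:
$$
\tau^{\otimes n}\ \xrightarrow{\ V^{\otimes n}\ }\ C_i(\tau)^{\otimes n}\ \xrightarrow{\ R_n^{(i)}\ }\ \tau^{\otimes \Gamma_i n},\qquad \Gamma_i:=\Gamma^\star(C_i,\rho),\quad i=1,\dots,N .
$$
Each receiver must end up with independent copies, but different receivers may be correlated. Can $\Gamma_1+\dots+\Gamma_N$ exceed one?

The usual obstructions do not decide this. The no-broadcasting theorem [4] concerns exact copying of single systems, and mixed states can even be purified while being broadcast if several copies are processed jointly [5]. For qubits of known Bloch length $r$, a joint measurement of the ensemble allows any number of receivers to rebuild it at rate $(1-r)/(1+r)$ each [2]. Even on one copy, the Fisher information of any single parameter at a given point can be handed in full to every receiver [6].

Nevertheless, a broadcast acting on one copy at a time obeys a sum rule. For full rank $\rho$, with smallest eigenvalue $\lambda$, and finite dimensional outputs, we prove the following.

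- If $N\le d+1$ then $\sum_i\Gamma_i\le1$. In particular $\Gamma^\star(C,\rho)+\Gamma^\star(C^c,\rho)\le1$ for every channel. For $N\le d$, equality holds only if each qudit is routed to a single random receiver (Theorem 3.1).

- As $N\to\infty$, the best rate per receiver tends to $\lambda/(1+\lambda)$, and a simple measurement achieves this value. Hence $d+2$ receivers can violate the sum rule whenever $\lambda>1/(d+1)$ (Theorem 4.1). For qubits they can do so at every mixed state (section 5).

- At the maximally mixed state the only constraint on the rates, for any $N$, is that no $d+1$ or fewer of them add up to more than one (Corollary 4.2).

- The Gill–Massar inequality holds for the average quantum Fisher information of $N$ receivers, for all broadcasts and all full rank states, if and only if $N\ge2d-1$ (Theorem 4.4).

The closest earlier result known to us is the inequality of Gill and Massar [7], which limits the Fisher information of a measurement on one qudit. Applying it to $d^2-1$ receivers who each measure a different parameter gives $\sum_i\Gamma_i\le d-1$. This yields the inequalities of Theorems 3.1 and 4.4 for qubits, but not for $d\ge3$. Trade-offs of Fisher information have also been studied for particular cloning machines [8], and between a channel and its environment for two conjugate parameters of a pure probe [9].

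It is also known that symmetric broadcasts approach measurements as $N\to\infty$ [10, 11]. For the single copy fidelity, cloning stays strictly better than measuring at every finite $N$ [12]. For the common reversal rate at the maximally mixed state, we find that the advantage vanishes exactly from $N=d+1$ onwards.

Our upper bounds come from adding to a variance a combination of commutators, chosen so that the terms involving two different receivers cancel. The use of commutativity as an operator valued constraint goes back to the Nagaoka–Hayashi bound of estimation theory, see [13]. What is new here is the choice of these terms for a finite number of quantum receivers.

Section 2 expresses the rate of an arbitrary channel through single copy quantities. Section 3 proves the sum rule, and section 4 treats larger numbers of receivers. Section 5 works out a qubit example, and section 6 concludes. Two of the proofs are given in the appendices.

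## 2. Optimal reversal by a single receiver

Throughout, $d\ge2$ and $\rho$ is a state on $\mathbb C^d$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d=:\lambda>0$ and eigenvectors $|a\rangle$. Degenerate eigenvalues are allowed. We write $E_{ab}=|a\rangle\langle b|$ and
$$
\mathcal A_\rho:=\{A\in M(\mathbb C^d):{\rm Tr}(\rho A)=0\},\qquad \|A\|_\rho^2:={\rm Tr}(\rho A^*A),
$$
and use the same notation for other states. The elements of $\mathcal A_\rho$ need not be selfadjoint.

### 2.1 Reversal rates and local asymptotic normality

Let $C:M(\mathbb C^d)\to M(\mathbb C^D)$ be any channel, with dual $C^*$, and let $\sigma=C(\rho)$. Following [1], a rate $\Gamma\ge0$ is *achievable* if there are $\epsilon>0$ and channels $R_n$ such that, with $m=\lfloor\Gamma n\rfloor$,
$$
\lim_{n\to\infty}\ \sup_{\|\tau-\rho\|_1\le n^{-1/2+\epsilon}}\big\|R_n\big(C(\tau)^{\otimes n}\big)-\tau^{\otimes m}\big\|_1=0 . \tag{2}
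$$
The supremum of the achievable rates is $\Gamma^\star(C,\rho)$.

To construct reversing channels we use quantum local asymptotic normality. To each selfadjoint $A\in\mathcal A_\rho$ associate, linearly, a canonical variable $\hat A$, with $[\hat A,\hat B]={\rm Tr}(\rho[A,B])\mathbf 1$. For traceless selfadjoint $X$, let $\Phi_\rho(X)$ be the quantum-classical Gaussian state in which $e^{i\hat A}$ has expectation $\exp\big(i{\rm Tr}(XA)-\frac12\|A\|_\rho^2\big)$.

**Theorem 2.1** (Kahn and Guţă [14], as stated in [1, Theorem 3.1]). *If $\rho$ has full rank and simple spectrum, there are $\epsilon>0$ and channels $T_n,S_n$ such that, uniformly over $\|X\|_1\le n^\epsilon$,*
$$
\big\|T_n\big((\rho+X/\sqrt n)^{\otimes n}\big)-\Phi_\rho(X)\big\|_1\to0,\qquad \big\|S_n(\Phi_\rho(X))-(\rho+X/\sqrt n)^{\otimes n}\big\|_1\to0 .
$$

### 2.2 A single copy formula for the rate

A *lift of efficiency* $\Gamma\ge0$ is a linear map $Z:\mathcal A_\rho\to M(\mathbb C^D)$ such that, for all $A\in\mathcal A_\rho$,
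$$
Z(A^*)=Z(A)^*,\qquad C^*(Z(A))=\Gamma A,\qquad \|Z(A)\|_\sigma^2\le\Gamma\|A\|_\rho^2 . \tag{3}
$$
For $\Gamma>0$, the output operator $Z(A)/\Gamma$ reproduces the mean of $A$ on every input, and its variance at $\rho$ is larger by a factor of at most $1/\Gamma$.

**Proposition 2.2.** *For every channel $C$ and full rank $\rho$, the rate $\Gamma^\star(C,\rho)$ is the largest efficiency of a lift.*

When $C$ is an invertible map of $M(\mathbb C^d)$, the lift must be $\Gamma(C^*)^{-1}$, and (3) becomes the matrix inequality of [1, Theorem 2.1]. A counterpart of the proposition for group orbits is proved in [3]. We need the version above because the marginals of a broadcast have arbitrary output dimension. Its proof is in Appendix A.

Lifts combine simply under announced random choices. Suppose that channel number $k$ is applied with probability $p_k$ and the receiver is told $k$. If these channels have lifts $Z_k$ of efficiencies $\gamma_k$, then $\bigoplus_kZ_k$ is a lift of efficiency $\sum_kp_k\gamma_k$.

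## 3. Optimal reversal by at most $d+1$ receivers

Consider a broadcast (1) with all spaces finite dimensional. Operators on $\mathcal H_i$ are identified with operators on $\mathcal H$, so that $C_i^*(B)=V^*BV$. We write
$$
\sigma=V\rho V^*,\qquad \sigma_i=C_i(\rho),\qquad \Sigma=\Gamma_1+\dots+\Gamma_N .
$$

We call the broadcast a *router* if there are probabilities $p_i$ with $\sum_ip_i=1$, and $*$-homomorphisms $\iota_i:M(\mathbb C^d)\to\mathcal B(\mathcal H_i)$, not necessarily unital, such that
$$
V^*\iota_i(B)V=p_iB\quad\text{for all }B,\qquad \iota_i(\mathbf 1)\iota_j(\mathbf 1)V=0\quad\text{for }i\ne j .
$$
If each receiver measures the projection $\iota_i(\mathbf 1)$, exactly one of them obtains the answer yes, and that receiver holds the input qudit intact. The restriction of $\iota_i$ to $\mathcal A_\rho$ is a lift of efficiency $p_i$, so a router has $\Gamma_i\ge p_i$.

**Theorem 3.1.** *Let $\rho$ be a full rank state on $\mathbb C^d$.*

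*(i) Every broadcast to $N\le d+1$ receivers satisfies $\Gamma_1+\dots+\Gamma_N\le1$.*

*(ii) If $N\le d$, equality holds if and only if the broadcast is a router.*

The proof uses two lemmas. The first exploits the fact that different receivers commute.

**Lemma 3.2.** *Let $N\ge2$. Let $f,g$ be real quadratic forms on a real vector space of tuples $\mathbf z=(z_a)$ of operators on $\mathcal H$, such that $g-f$ is a linear function of the commutators $[z_a^*,z_b]$. Put $h=Nf-g$. If the tuple $\mathbf z^{(i)}$ acts on $\mathcal H_i$ and $\mathbf t=\sum_{i=1}^N\mathbf z^{(i)}$, then*
$$
N\sum_if(\mathbf z^{(i)})-g(\mathbf t)=\frac1{N-1}\sum_{i<j}h(\mathbf z^{(i)}-\mathbf z^{(j)}). \tag{4}
$$
*In particular, $g\le Nf$ implies $g(\mathbf t)\le N\sum_if(\mathbf z^{(i)})$.*

*Proof.* Let $k=g-f$. Since $[t_a^*,t_b]=\sum_i[z_a^{(i)*},z_b^{(i)}]$, we have $k(\mathbf t)=\sum_ik(\mathbf z^{(i)})$. Moreover $(N-1)f=h+k$ and $(N-1)g=h+Nk$. Hence $N-1$ times the left side of (4) equals $N\sum_ih(\mathbf z^{(i)})-h(\mathbf t)$. For any quadratic form, this is $\sum_{i<j}h(\mathbf z^{(i)}-\mathbf z^{(j)})$. $\square$

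The second lemma is the source of the number $d+1$. Let $O_1,\dots,O_{d^2-1}$ be traceless selfadjoint matrices with ${\rm Tr}(O_aO_b)=\delta_{ab}$. They satisfy the standard identities
$$
\sum_bO_b^2=\Big(d-\frac1d\Big)\mathbf 1,\qquad \sum_bO_bO_aO_b=-\frac1dO_a . \tag{5}
$$
Consider tuples $v=(v_a)$ of linear maps $v_a:\mathbb C^d\to\mathcal H$, with inner product $\langle u,v\rangle=\sum_a{\rm Tr}(u_a^*v_a)$. On these, define the selfadjoint operator
$$
(Mv)_a=\sum_bv_b[O_b,O_a].
$$
Let $\mathcal E$ be the subspace of tuples of the form $v_a=KO_a$, with $K:\mathbb C^d\to\mathcal H$, and let $\Pi$ be the orthogonal projection onto $\mathcal E$.

**Lemma 3.3.** *For every $v$,*
$$
(d+1)\|\Pi v\|^2\ \le\ \|v\|^2+\langle v,Mv\rangle\ \le\ (d+1)\|v\|^2 ,
$$
*with equality on the right only for $v\in\mathcal E$.*

*Proof.* By (5), $Mv=dv$ on $\mathcal E$. Since $M$ is selfadjoint and $d>1$, it suffices to show that $|\langle v,Mv\rangle|\le\|v\|^2$ on $\mathcal E^\perp$. The latter space consists of the tuples with $\sum_av_aO_a=0$.

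Put $T_{kjl}=\sum_a(O_a)_{kj}\,v_a|l\rangle$, so that $\sum_{k,j,l}\|T_{kjl}\|^2=\|v\|^2$. Expanding the commutator gives
$$
\langle v,Mv\rangle=\Big\|\sum_av_aO_a\Big\|_2^2-\sum_{a,b}{\rm Tr}(O_bv_a^*v_bO_a)=\Big\|\sum_av_aO_a\Big\|_2^2-\sum_{k,j,l}\langle T_{klj},T_{kjl}\rangle .
$$
The first term vanishes on $\mathcal E^\perp$. The second has modulus at most $\|v\|^2$ by the Cauchy–Schwarz inequality. $\square$

*Proof of Theorem 3.1(i).* By adding receivers with one dimensional outputs, we may assume $N=d+1$. Let $Z_i$ be a lift of efficiency $\Gamma_i$ for $C_i$. We shall use only that, for selfadjoint $A\in\mathcal A_\rho$,
$$
\sum_iV^*Z_i(A)V=\Sigma A,\qquad \sum_i\|Z_i(A)\|_\sigma^2\le\Sigma\|A\|_\rho^2 . \tag{6}
$$
We test these relations on the selfadjoint basis
$$
A_a:=\rho^{-1/2}O_a\rho^{-1/2}
$$
of $\mathcal A_\rho$, and put $w=\sum_a\|A_a\|_\rho^2$. This choice is what makes the argument independent of the spectrum of $\rho$.

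For a tuple $\mathbf z$ of selfadjoint operators on $\mathcal H$, let $v(\mathbf z)_a=z_aV\rho^{1/2}$ and
$$
f(\mathbf z)=\|v(\mathbf z)\|^2=\sum_a\|z_a\|_\sigma^2,\qquad g(\mathbf z)=f(\mathbf z)+\langle v(\mathbf z),Mv(\mathbf z)\rangle .
$$
Since $[O_b,O_a]$ is antisymmetric in $a,b$,
$$
g(\mathbf z)-f(\mathbf z)=\frac12\sum_{a,b}{\rm Tr}\big(\rho^{1/2}V^*[z_a,z_b]V\rho^{1/2}[O_b,O_a]\big).
$$
Also $g\le(d+1)f$ by Lemma 3.3. Thus Lemma 3.2 applies, and we take $z_a^{(i)}=Z_i(A_a)$.

The tuple $u_a=VA_a\rho^{1/2}=V\rho^{-1/2}O_a$ belongs to $\mathcal E$ and has $\|u\|^2=w$. By (6), $\langle u,v(\mathbf t)\rangle=\Sigma w$. Therefore
$$
\Sigma^2w\ \le\ \|\Pi v(\mathbf t)\|^2\ \le\ \frac{g(\mathbf t)}{d+1}\ \le\ \sum_if(\mathbf z^{(i)})\ \le\ \Sigma w . \tag{7}
$$
The four steps use, in order, the Cauchy–Schwarz inequality, Lemma 3.3, Lemma 3.2 and (6). Hence $\Sigma\le1$. $\square$

Part (ii) is proved in Appendix B.

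For $N\le d+1$, then, no interaction does better than routing, even if it is tailored to $\rho$. Taking $N=2$, a receiver whose channel has rate $\Gamma$ knows that the environment can recover at most $1-\Gamma$ copies per copy sent. If $C$ is $k$-extendible, meaning that it is the common marginal of a broadcast to $k$ receivers, then $\Gamma^\star(C,\rho)\le1/\min(k,d+1)$.

## 4. Optimal reversal by many receivers

### 4.1 The measurement limit

Let $\Sigma_N(\rho)$ be the supremum of $\Sigma$ over all broadcasts to $N$ receivers.

**Theorem 4.1.** *Let $\rho$ have full rank and smallest eigenvalue $\lambda$. There is a measurement whose reversal rate at $\rho$ is $\lambda/(1+\lambda)$, and no entanglement breaking channel has a larger one. For $N\ge d+2$,*
$$
\frac{\lambda}{1+\lambda}\ \le\ \frac{\Sigma_N(\rho)}N\ \le\ \frac{\beta}{1+\beta},\qquad \beta:=\lambda+\frac{d-1}{N-1}\cdot\frac{{\rm Tr}\rho^2-\lambda}{1-\lambda}. \tag{8}
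$$
*In particular $\Sigma_N(\rho)/N\to\lambda/(1+\lambda)$, and $\Sigma_{d+2}(\rho)>1$ whenever $\lambda>1/(d+1)$.*

**Corollary 4.2.** *Let $\rho=\mathbf 1/d$ and $\gamma_1\ge\dots\ge\gamma_N\ge0$. A broadcast with $\Gamma_i\ge\gamma_i$ for all $i$ exists if and only if $\sum_{i\le\min(N,d+1)}\gamma_i\le1$. The best common rate is $1/\min(N,d+1)$.*

*Proof of the corollary.* Necessity is Theorem 3.1, and for $N\le d+1$ a router gives sufficiency. For larger $N$ let $s=\gamma_{d+1}$. With probability $(d+1)s$, perform the measurement of Theorem 4.1, which has rate $1/(d+1)$, and announce the result. With probability $\gamma_i-s$, route the qudit to receiver $i\le d$. These probabilities add up to $\sum_{i\le d+1}\gamma_i\le1$, and in the remaining cases the qudit is discarded. Each receiver then has rate at least $\gamma_i$. $\square$

The upper bound in (8) rests on a second choice of forms in Lemma 3.2. Fix an index $r\in\{1,\dots,d\}$ and put $q=(d-1)/(N-1)$. For a tuple $\mathbf z=(z_1,\dots,z_d)$ of operators on $\mathcal H$ in which $z_r$ is selfadjoint, define the vectors
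$$
x_{bc}=\sqrt{\lambda_c}\,z_bV|c\rangle,\qquad y_{bc}=\sqrt{\lambda_c}\,z_b^*V|c\rangle
$$
and the forms
$$
f(\mathbf z)=\sum_b\big(q\|z_b\|_\sigma^2+(1-q)\|z_b^*\|_\sigma^2\big),\qquad g(\mathbf z)=\Big\|\sum_bx_{bb}\Big\|^2+\sum_{b<c}\|y_{bc}-y_{cb}\|^2 . \tag{9}
$$

**Lemma 4.3.** *Suppose that $N\ge d+2$, or that $d=2$ and $N=3$. For such tuples $\mathbf z^{(i)}$ acting on $\mathcal H_i$, with sum $\mathbf t$, the forms (9) satisfy $g(\mathbf t)\le N\sum_if(\mathbf z^{(i)})$.*

*Proof.* Expanding the squares gives
$$
g(\mathbf z)-f(\mathbf z)=\sum_{b,c}\sqrt{\lambda_b\lambda_c}\,\langle b|V^*[z_b^*,z_c]V|c\rangle-q\sum_b{\rm Tr}\big(\sigma[z_b^*,z_b]\big).
$$
By Lemma 3.2 it remains to check $g\le Nf$. Since $x_{rc}=y_{rc}$,
$$
f(\mathbf z)=\|x_{rr}\|^2+\sum_{c\ne r}\|y_{rc}\|^2+\sum_{b\ne r}\sum_c\big(q\|x_{bc}\|^2+(1-q)\|y_{bc}\|^2\big).
$$
The Cauchy–Schwarz inequality gives the following bounds, where $b,c,r$ are distinct in the last two:
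$$
\begin{aligned}
\Big\|\sum_bx_{bb}\Big\|^2&\le\Big(1+\frac{d-1}q\Big)\Big[\|x_{rr}\|^2+q\sum_{b\ne r}\|x_{bb}\|^2\Big],\\
\|y_{rb}-y_{br}\|^2&\le\Big(1+\frac1{1-q}\Big)\Big[\|y_{rb}\|^2+(1-q)\|y_{br}\|^2\Big],\\
\|y_{bc}-y_{cb}\|^2&\le\frac2{1-q}\Big[(1-q)\|y_{bc}\|^2+(1-q)\|y_{cb}\|^2\Big].
\end{aligned}
$$
The square brackets contain disjoint sets of terms of $f$. The first prefactor equals $N$. Since $1-q=(N-d)/(N-1)$, the second is at most $N$ for $N\ge d+1$, and the third for $N\ge d+2$. The third case does not occur when $d=2$. $\square$

*Proof of Theorem 4.1.* We begin with the measurement. Let $\gamma=\lambda/(1+\lambda)$, so that $(1-\gamma)\lambda=\gamma$. With probability $\gamma$, measure in the eigenbasis of $\rho$. Otherwise perform the *phase measurement*, whose outcomes are $\omega\in\{\pm1,\pm i\}^d$ and whose effects are $4^{-d}|\omega\rangle\langle\omega|$, with $|\omega\rangle=\sum_a\omega_a|a\rangle$. For $\rho=\mathbf 1/d$ this is a weighted 2-design of the kind used for tomography in [15].

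Let $Z(A)$ be the function of the outcome given by
$$
Z(A)(a)=A_{aa},\qquad Z(A)(\omega)=\lambda\sum_{a\ne b}\bar\omega_aA_{ab}\,\omega_b .
$$
Under the uniform distribution, the functions $\bar\omega_a\omega_b$ with $a\ne b$ are orthonormal and have mean zero. Hence $C^*(Z(A))=\gamma A$. In the state $\rho$ the phase measurement has uniformly distributed outcomes, so
$$
\|Z(A)\|_{C(\rho)}^2=\gamma\sum_a\lambda_a|A_{aa}|^2+\gamma\lambda\sum_{a\ne b}|A_{ab}|^2\le\gamma\sum_{a,b}\lambda_b|A_{ab}|^2=\gamma\|A\|_\rho^2 .
$$
Thus $Z$ is a lift of efficiency $\gamma$. Announcing the outcome to all receivers proves the lower bound in (8).

For the upper bound, let $Z_i$ be lifts of efficiencies $\Gamma_i$. Apply Lemma 4.3 with $r=d$ and $z_b^{(i)}=Z_i(B_b)$, where
$$
B_b=\sqrt{\lambda_b}\,E_{db}\quad(b<d),\qquad B_d=\frac\beta{\sqrt\lambda}(E_{dd}-\lambda\mathbf 1).
$$
The definition of $\beta$ is equivalent to $\sum_{b<d}\lambda_b\big(q\lambda_b+(1-q)\lambda\big)=(1-\lambda)\beta$. Also $\|B_d\|_\rho^2=(1-\lambda)\beta^2$. By (3),
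$$
\sum_if(\mathbf z^{(i)})\le\Sigma\,(1-\lambda)\beta(1+\beta).
$$
For the tuple $\mathbf t$ we have $V^*t_bV=\Sigma B_b$, and therefore
$$
V^*\sum_bx_{bb}=\Sigma\,(1+\beta)(1-\lambda)|d\rangle,\qquad V^*(y_{bd}-y_{db})=\Sigma\,(1+\beta)\sqrt{\lambda\lambda_b}\,|b\rangle\quad(b<d).
$$
As $V^*$ is a contraction, $g(\mathbf t)\ge\Sigma^2(1+\beta)^2(1-\lambda)$. Lemma 4.3 now gives $\Sigma\le N\beta/(1+\beta)$.

Finally, an entanglement breaking channel is a measurement followed by a preparation, so it is $N$-extendible for every $N$. Letting $N\to\infty$ in (8) bounds its rate by $\lambda/(1+\lambda)$. $\square$

### 4.2 Fisher information and the Gill–Massar inequality

For a state $\sigma$ and a matrix $X$ acting on its support, let $\mathcal L_\sigma(X)$ be the solution $L$, on that support, of $(\sigma L+L\sigma)/2=X$. Define Hermitian forms on $M(\mathbb C^d)$ by
$$
J(X)={\rm Tr}\big(X^*\mathcal L_\rho(X)\big),\qquad J_i(X)={\rm Tr}\big(C_i(X)^*\mathcal L_{\sigma_i}(C_i(X))\big).
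$$
Their restrictions to traceless selfadjoint matrices are the quantum Fisher information matrices $\mathbf J$ and $\mathbf J_i$, based on symmetric logarithmic derivatives, of the sender and of receiver $i$.

The Gill–Massar inequality [7] states that ${\rm Tr}(\mathbf J^{-1}\mathbf J_i)\le d-1$ when $C_i$ is a measurement. A measurement outcome can be shared by arbitrarily many receivers. Part (ii) below shows that $2d-1$ are enough.

**Theorem 4.4.** *Let $\rho$ have full rank.*

*(i) For every broadcast with $N\le d+1$ there is a traceless selfadjoint $X\ne0$ with $\sum_iJ_i(X)\le J(X)$.*

*(ii) Every broadcast with $N\ge2d-1$ satisfies*
$$
\frac1N\sum_{i=1}^N{\rm Tr}(\mathbf J^{-1}\mathbf J_i)\le d-1 . \tag{10}
$$
*For each $N\le2d-2$, inequality (10) fails for some full rank state and some broadcast.*

*Proof.* (i) Let $J_{\rm tot}=\sum_iJ_i$, and suppose $J_{\rm tot}\ge\gamma J$ on traceless selfadjoint matrices, with $\gamma>0$. We must show $\gamma\le1$. For selfadjoint $A\in\mathcal A_\rho$, choose the traceless selfadjoint $X_A$ such that $J_{\rm tot}(X_A,X)=\gamma{\rm Tr}(AX)$ for all traceless selfadjoint $X$. Put $Z_i(A)=\mathcal L_{\sigma_i}(C_i(X_A))$.

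Then $\sum_iC_i^*(Z_i(A))=\gamma A$, since both sides have the same trace against $\rho$ and against every traceless $X$. Furthermore
$$
\sum_i\|Z_i(A)\|_\sigma^2=J_{\rm tot}(X_A)=\gamma{\rm Tr}(AX_A)\le\gamma\|A\|_\rho J(X_A)^{1/2}\le\sqrt\gamma\,\|A\|_\rho J_{\rm tot}(X_A)^{1/2}.
$$
So (6) holds with $\gamma$ in place of $\Sigma$, and (7) gives $\gamma\le1$.

(ii) The matrices $E_{ab}$ are orthogonal for $J$, with $J(E_{ab})=2/(\lambda_a+\lambda_b)$. For both $J$ and $J_i$, the matrix $\rho$ is a unit vector orthogonal to the traceless matrices. Using $J_i(X^*)=J_i(X)$ we obtain
$$
1+{\rm Tr}(\mathbf J^{-1}\mathbf J_i)=\sum_{a,b}\frac{\lambda_a+\lambda_b}2J_i(E_{ab})=\sum_{r=1}^ds_{i,r},\qquad s_{i,r}:=\sum_b\lambda_bJ_i(E_{rb}).
$$
By averaging over subsets of receivers, it suffices to treat $N=2d-1$. Then Lemma 4.3 applies with $q=1/2$. Fix $r$ and take $z_b^{(i)}=\sqrt{\lambda_b}\,\mathcal L_{\sigma_i}(C_i(E_{rb}))$, for which $z_r^{(i)}$ is selfadjoint.

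We have $f(\mathbf z^{(i)})=s_{i,r}$, and for the tuple $\mathbf t$ we have $\langle r|V^*\sum_bx_{bb}=\sum_is_{i,r}$. Hence
$$
\Big(\sum_is_{i,r}\Big)^2\le g(\mathbf t)\le N\sum_is_{i,r}.
$$
Thus $\sum_is_{i,r}\le N$, and summing over $r$ gives (10).

For the last claim, let $t>0$ be small, $\lambda_d=t^2$, and $\lambda_a=(1-t^2)/(d-1)$ for $a<d$. Apply the instrument with Kraus operators $\sqrt{1-t}\,E_{aa}$ for $a<d$ and $K=\sqrt t\,(\mathbf 1-E_{dd})+E_{dd}$, and announce its outcome. After the outcome $K$, route the qudit to a uniformly random receiver.

The form $J_i$ is a sum of nonnegative contributions from the branches seen by receiver $i$. For $r<d$, the branch with outcome $r$ gives $s_{i,r}\ge1-t$. The branch in which receiver $i$ holds the qudit gives
$$
s_{i,d}\ge\frac1N\Big(1+\sum_{b<d}\frac{2t\lambda_b}{t\lambda_b+t^2}\Big).
$$
As $t\to0$, the resulting lower bound on ${\rm Tr}(\mathbf J^{-1}\mathbf J_i)$ tends to $d-2+(2d-1)/N$. This exceeds $d-1$ when $N\le2d-2$. $\square$

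## 5. Example: a qubit ensemble shared by four receivers

Let $\rho={\rm Diag}(1-\lambda,\lambda)$ with $0<\lambda\le1/2$. Three receivers cannot beat a router. With four receivers, measurement alone beats it only for $\lambda>1/3$. We now show that a combination of measurement and coherent splitting does so for every $\lambda$:
$$
1+\frac\lambda{10}\ \le\ \Sigma_4(\rho)\ \le\ 1+\frac{3\lambda}{4+\lambda}. \tag{11}
$$
The upper bound is (8) with $\beta=(1+\lambda)/3$.

For the lower bound, consider the splitter
$$
|1\rangle\mapsto|1111\rangle,\qquad |2\rangle\mapsto\tfrac12\big(|2111\rangle+|1211\rangle+|1121\rangle+|1112\rangle\big).
$$
Each marginal is an amplitude damping channel. Its output at $\rho$ is ${\rm Diag}(1-\lambda/4,\lambda/4)$, and its dual maps $E_{12}$ to $E_{12}/2$ and $E_{22}$ to $E_{22}/4$.

The broadcast chooses one of the three operations in the table, and announces the choice together with any measurement outcome. The table also defines a map $Z$ on the basis $D=E_{22}-\lambda\mathbf 1$, $E_{12}$, $E_{21}$ of $\mathcal A_\rho$, with $Z(E_{21})=Z(E_{12})^*$.

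| Operation | Probability | $Z(D)$ | $Z(E_{12})$ |
|---|---|---|---|
| splitter | $(1-\frac\lambda4)(1-2\lambda)$ | $\frac{4(1-\lambda)}{4-\lambda}(E_{22}-\frac\lambda4\mathbf 1)$ | $\frac2{4-\lambda}E_{12}$ |
| phase measurement | $\frac{59}{40}\lambda$ | $0$ | $\frac{21}{59}\bar\omega_1\omega_2$ |
| eigenbasis measurement | $\frac{31}{40}\lambda-\frac12\lambda^2$ | $D_{aa}$ | $0$ |

Let $C$ be the resulting marginal channel, $\sigma=C(\rho)$ and $\Gamma=\frac14+\frac\lambda{40}$. Adding the three branches gives
$$
C^*(Z(D))=\Gamma D,\qquad C^*(Z(E_{12}))=\Gamma E_{12},\qquad \|Z(D)\|_\sigma^2=\Gamma\|D\|_\rho^2 .
$$
Since $\frac{441}{2360}<\frac3{16}$, we also have
$$
\begin{aligned}
\|Z(E_{12})\|_\sigma^2&=\frac{(1-2\lambda)\lambda}{4(4-\lambda)}+\frac{441}{2360}\lambda\le\frac\lambda4\le\Gamma\|E_{12}\|_\rho^2,\\
\|Z(E_{21})\|_\sigma^2&=\frac{1-2\lambda}4+\frac{441}{2360}\lambda\le\frac{1-\lambda}4\le\Gamma\|E_{21}\|_\rho^2 .
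\end{aligned}
$$
The three basis elements are orthogonal, and so are their images. Hence $Z$ is a lift of efficiency $\Gamma$, which proves (11). For every mixed qubit state, a total rate above one is therefore possible if and only if $N\ge4$.

## 6. Conclusions

When noise acts separately on each member of a full rank qudit ensemble, no group of $d+1$ receivers can recover more copies in total than were sent, although their errors may be correlated. At the maximally mixed state this is the only restriction, and mixtures of routing and measuring attain every feasible set of rates. For any full rank state, the optimal rate per receiver tends to the measurement value $\lambda/(1+\lambda)$. A memory with a higher reversal rate cannot be entanglement breaking.

Two questions remain open. Away from the maximally mixed state we have bounded $\Sigma_N(\rho)$ for $N\ge d+2$, but have not computed it. For $d\ge3$ we do not know whether $d+2$ receivers can violate the sum rule at every full rank state, as they can for qubits.

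## Appendix A. Proof of Proposition 2.2

As $\rho$ has full rank, every output of $C$ is supported within the support of $\sigma=C(\rho)$. Compressing a lift to this support preserves (3), so we may assume that $\sigma$ has full rank. The Schwarz inequality for $C^*$ shows that efficiencies are at most one, and by compactness there is a largest one.

**From a lift to a reversal.** This step follows the method of [1]. Let $Z$ have efficiency $\Gamma>0$, fix $0<\Gamma'<\Gamma$, and put $m=\lfloor\Gamma'n\rfloor$.

To remove degeneracies, choose states $\nu,\nu'$ with simple spectra, commuting with $\rho,\sigma$ respectively. For small $s>0$, the states
$$
\rho_s=\frac{\rho-s\nu}{1-s},\qquad \sigma_s=(1-s)\sigma+s\nu'
$$
have full rank and simple spectrum. For $A\in\mathcal A_{\rho_s}$, put $A_0=A-{\rm Tr}(\rho A)\mathbf 1$ and
$$
L(A)=\frac{\sqrt{m/n}}{(1-s)^2\,\Gamma}\Big(Z(A_0)-{\rm Tr}\big(\sigma_sZ(A_0)\big)\mathbf 1\Big)\in\mathcal A_{\sigma_s}.
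$$
At $s=0$ this map has norm at most $\sqrt{\Gamma'/\Gamma}<1$. We can therefore fix $s>0$ such that, for all $n$, the Hermitian form $y(A)=\|A\|_{\rho_s}^2-\|L(A)\|_{\sigma_s}^2$ is nonnegative on $\mathcal A_{\rho_s}$.

Consider the map $e^{i\hat A}\mapsto e^{i\widehat{L(A)}}e^{-y(A)/2}$, for selfadjoint $A$. In selfadjoint bases, let $\mathbf L$ be the matrix of $L$, let $\mathbf Y$ be the real part of the matrix of $y$, and let $\Omega,\Omega'$ be the symplectic forms belonging to $\rho_s,\sigma_s$. Such a map is the dual of a Gaussian channel $H$ whenever
$$
\mathbf Y+\tfrac i2\big(\Omega-\mathbf L^T\Omega'\mathbf L\big)\ge0,
$$
see [16]. The left side is exactly the matrix of $y$, so $H$ exists. Comparing characteristic functions shows that
$$
H:\ \Phi_{\sigma_s}\big((1-s)C(X)\big)\ \longmapsto\ \Phi_{\rho_s}\Big(\frac{\sqrt{m/n}}{1-s}X\Big).
$$

Now let $\tau=\rho+X/\sqrt n$. First replace each noisy copy by $\nu'$ with probability $s$, which gives the state $\sigma_s+(1-s)C(X)/\sqrt n$. Next apply $S_m\circ H\circ T_n$, where $T_n$ is taken at $\sigma_s$ and $S_m$ at $\rho_s$. By Theorem 2.1 the result approaches $\big(\rho_s+X/((1-s)\sqrt n)\big)^{\otimes m}$, uniformly over $\|X\|_1\le n^\epsilon$ for some $\epsilon>0$. Finally replace each output by $\nu$ with probability $s$, which turns this state into $\tau^{\otimes m}$. Thus $\Gamma'$ is achievable.

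**From a reversal to a lift.** Suppose that (2) holds with $\Gamma>0$. For $A\in\mathcal A_\rho$ let $F_m(A)=m^{-1/2}\sum_{k=1}^mA^{(k)}$, where $A^{(k)}$ acts on copy $k$. The map $F_m$ is an isometry from $\|\cdot\|_\rho$ to $\|\cdot\|_{\rho^{\otimes m}}$.

Fix a selfadjoint basis $(A_j)$ of $\mathcal A_\rho$ and a cut-off $K\ge1$. Let $\chi(x)=\max(-K,\min(x,K))$, put $\tilde F_m(A_j)=\chi(F_m(A_j))$, and extend $\tilde F_m$ linearly. We have $|x-\chi(x)|\le x^2/K$, and the fourth moments of $F_m(A_j)$ are bounded in $m$. Hence
$$
\|\tilde F_m(A)-F_m(A)\|_{\rho^{\otimes m}}\le\frac cK\|A\|_\rho, \tag{A.1}
$$
with $c$ independent of $m$ and $K$.

Let $G=R_n^*(\tilde F_m(A))$. For fixed $K$ and $A$, the operator norms of $\tilde F_m(A)$ and $G$ are bounded in $n$. The Schwarz inequality for $R_n^*$, together with (2) at $\tau=\rho$, gives
$$
\limsup_{n\to\infty}\|G\|_{\sigma^{\otimes n}}\le(1+c/K)\|A\|_\rho . \tag{A.2}
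$$
We now take the Hájek projection of $G$. Let $G_k\in M(\mathbb C^D)$ be obtained from $G$ by taking the expectation in $\sigma$ on all copies other than $k$, and subtracting ${\rm Tr}(\sigma^{\otimes n}G)\mathbf 1$. The operators $G_k^{(k)}$ are the orthogonal projections of $G$ onto the mutually orthogonal subspaces $\mathcal A_\sigma^{(k)}$. Consequently
$$
L_n(A):=n^{-1/2}\sum_kG_k\quad\text{satisfies}\quad\|L_n(A)\|_\sigma^2\le\sum_k\|G_k\|_\sigma^2\le\|G\|_{\sigma^{\otimes n}}^2 . \tag{A.3}
$$
The map $L_n:\mathcal A_\rho\to\mathcal A_\sigma$ is linear and preserves adjoints.

For traceless selfadjoint $X$, consider the polynomials
$$
\phi_n(u)={\rm Tr}\Big[G\Big(\sigma+\frac{uC(X)}{\sqrt n}\Big)^{\otimes n}\Big],\qquad \psi_n(u)={\rm Tr}\Big[\tilde F_m(A)\Big(\rho+\frac{uX}{\sqrt n}\Big)^{\otimes m}\Big].
$$
For complex $u$, the Cauchy–Schwarz inequality gives
$$
\|\rho+uX/\sqrt n\|_1^2\le1+|u|^2\,{\rm Tr}(X\rho^{-1}X)/n,
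$$
and similarly for $\sigma$ and $C(X)$. So $\phi_n$ and $\psi_n$ are uniformly bounded on the unit disc. By (2) their difference tends to zero on $(-1,1)$, and Vitali's theorem yields $\phi_n'(0)-\psi_n'(0)\to0$. These derivatives are
$$
\phi_n'(0)={\rm Tr}\big(L_n(A)C(X)\big),\qquad \psi_n'(0)=\sqrt{\frac mn}\,\big\langle F_m(X\rho^{-1}),\tilde F_m(A)\big\rangle_{\rho^{\otimes m}} .
$$
By (A.1), the second equals $\sqrt{m/n}\,\big({\rm Tr}(XA)+O(1/K)\big)$, uniformly in $n$.

By (A.2) and (A.3) we may take a limit point of $L_n$ as $n\to\infty$, and then a limit point as $K\to\infty$. The result is an adjoint preserving contraction $L:\mathcal A_\rho\to\mathcal A_\sigma$ with ${\rm Tr}(L(A)C(X))=\sqrt\Gamma\,{\rm Tr}(XA)$ for all traceless $X$. The same identity holds for $X=\rho$, where both sides vanish. Hence $C^*(L(A))=\sqrt\Gamma A$, and $Z=\sqrt\Gamma L$ is a lift of efficiency $\Gamma$. $\square$

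## Appendix B. Proof of Theorem 3.1(ii)

A router has $\Sigma\ge1$, and hence $\Sigma=1$ by part (i). Conversely, let $N\le d$ and $\Sigma=1$. We keep the notation of the proof of part (i). At least one trivial receiver was added there, and its tuple is zero.

All the inequalities in (7) are now equalities. Comparing each receiver with the trivial one in (4) gives $h(\mathbf z^{(i)})=0$. By Lemma 3.3, $v(\mathbf z^{(i)})\in\mathcal E$. It follows that $v(\mathbf t)\in\mathcal E$, and equality in the first step of (7) gives $v(\mathbf t)=u$. In other words, there are linear maps $W_i:\mathbb C^d\to\mathcal H$ such that
$$
Z_i(A)V=W_iA\quad(A\in\mathcal A_\rho),\qquad \sum_iW_i=V,\qquad V^*W_i=\Gamma_i\mathbf 1 . \tag{B.1}
$$
The last identity comes from (3).

We need two properties of $\mathcal A_\rho$: it is spanned by singular matrices, and $\mathcal A_\rho\xi=\mathbb C^d$ for every $\xi\ne0$. Both hold for the space of traceless matrices, and both are preserved by $O\mapsto\rho^{-1/2}O\rho^{-1/2}$.

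For $i\ne j$, commutativity and (B.1) give
$$
Z_i(A)W_jB=Z_i(A)Z_j(B)V=Z_j(B)W_iA\qquad(A,B\in\mathcal A_\rho).
$$
Take $A$ singular and apply both sides to a nonzero $\xi\in\ker A$. Letting $B$ vary, we find $Z_i(A)W_j=0$. By linearity this holds for all $A\in\mathcal A_\rho$. Since $\sum_jW_j=V$, we conclude that
$$
Z_i(A)W_i=Z_i(A)V=W_iA . \tag{B.2}
$$

If $\Gamma_i=0$, set $\iota_i=0$. Otherwise $W_i$ is injective by (B.1). Let $\mathcal B_i$ be the $*$-algebra spanned by the nonempty products of the operators $Z_i(A)$. By (B.2), each $z\in\mathcal B_i$ satisfies
$$
zV=zW_i=W_i\,\pi_i(z)
$$
for a unique matrix $\pi_i(z)$. The map $\pi_i$ is multiplicative and sends $Z_i(A)$ to $A$, so it is a $*$-homomorphism. Its range contains $\mathcal A_\rho$, which acts irreducibly, so it is onto $M(\mathbb C^d)$.

A surjective $*$-homomorphism of finite dimensional $C^*$-algebras has a right inverse which is a $*$-homomorphism. Let $\iota_i$ be such an inverse of $\pi_i$. Then $\iota_i(B)V=W_iB$ for every $B\in M(\mathbb C^d)$, and so $V^*\iota_i(B)V=\Gamma_iB$. For $i\ne j$ with $\Gamma_i,\Gamma_j>0$, we also have $\iota_i(\mathbf 1)\iota_j(\mathbf 1)V=\iota_i(\mathbf 1)W_j=0$. The broadcast is therefore a router with probabilities $p_i=\Gamma_i$. $\square$
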